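# A Short Exchange Proof of the "Stock More" Theorem in Bayesian Inventory Management

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen and Plambeck (2008) study a finite-horizon inventory system with zero lead time and an unknown discrete demand distribution. Their main theorem states that, when the substitution probability is known, the Bayesian optimal inventory level is at least as high with unobserved lost sales as with observed lost sales, whether or not the product is perishable. We give a short proof of this theorem and of the inequality between marginal profits behind it. Two managers trade policies, and they trade back as soon as the leftover stock permits. The trade preserves their combined profit on every sample path. The proof uses no posterior distributions, no concavity, and no backward induction. The same trade proves Chen and Plambeck's second theorem: with observed lost sales and independent priors, learning about the substitution probability weakly lowers the optimal inventory level.

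*Key words:* Bayesian inventory management; unobserved lost sales; substitution probability; exchange argument

## 1. Introduction

Consider two managers who sell the same new product and hold the same beliefs about its demand. One sees every customer, including those who leave empty-handed. The other sees only sales. The second manager has an extra reason to carry stock, because stock reveals demand. However, if unsold units carry over, they restrict later decisions, and the two managers will make those decisions with different information. It is therefore not obvious which of them should stock more.

For perishable products, the "stock more" result goes back to Harpaz et al. (1982), Lariviere and Porteus (1999), and Ding et al. (2002). Lu et al. (2008) give a complete proof for the model of Ding et al., and Bensoussan et al. (2009) simplify it by using unnormalized probabilities. Chen and Plambeck (2008, Theorem 1) prove the comparison for general discrete demand, allowing both nonperishable stock and substitution. Chen (2010) develops further bounds for nonperishable products. Bensoussan and Guo (2015) obtain a similar comparison for Poisson demand with observed stockout times, again through dynamic programming with unnormalized probabilities. Luo et al. (2023) study learning about substitution in airline seat allocation.

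Chen and Plambeck's proof rests on three backward inductions. The first runs over posterior distributions and shows that a higher inventory level yields more valuable information. The second shows that the objective with observed lost sales is concave. The third compares the marginal values of stock in the two systems, case by case.

We replace all three with one exchange. Suppose that the manager who sees only sales starts with the lower inventory level, and let the two managers trade policies. As long as she has too much stock left to return to her own policy, she has not stocked out. She has therefore seen all demand and can continue to run her colleague's policy. As soon as she can return, both managers do. With the roles reassigned, this argument also proves Theorem 2 of Chen and Plambeck (2008). Table 1 lists the two results.

**Table 1. Comparisons Proved by the Exchange**

| Assumption | Manager who stocks weakly more | Manager who stocks weakly less | Result |
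|---|---|---|---|
| Substitution probability known | Sees sales only ($U$) | Sees demand ($O$) | Theorem 1 |
| Substitution probability unknown, independent priors | Learns from demand only ($O$) | Learns from demand and substitutions ($O2$) | Theorem 2 |

Several ingredients are borrowed. Switching the tails of two paths is the device of Karlin and McGregor (1959) and Gessel and Viennot (1985). That a signal one can simulate has no value is the elementary direction of Blackwell's (1953) comparison of experiments. That sales at a high inventory level let one replay a lower one is familiar in inventory learning (see, e.g., Zhang et al. 2025), and our identity (2) is a sample-path form of Chen and Plambeck's Lemma A1. The step from increasing differences to ordered maximizers is standard (Topkis 1978). Our contribution is the exchange between two differently informed managers, together with the switching time that lets both carry it out. We are not aware of an earlier proof of this kind. Everything we need from the ideas above is proved below.

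## 2. Bayesian Inventory Management

This section sets out the model of Chen and Plambeck (2008) in terms of policies. We then treat learning about demand alone, followed by learning about both demand and substitution.

### 2.1. Model

Number the remaining periods $t=1,\dots,N$. The horizon, the current prior, and the starting inventory $z$ are arbitrary, so a result for Period 1 applies to every period and state.

The demand parameter $\theta$ and the substitution probability $p$ have independent priors. The prior of $p$ is a point mass when $p$ is known. Given $(\theta,p)$, the demands $\xi_1,\dots,\xi_N$ are independent nonnegative integers with mass function $f(\cdot\mid\theta)$ and mean $\bar\xi(\theta)$. As is needed for finite expected profits, $E\bar\xi(\theta)<\infty$.

Give customer $j$ of period $t$ a *mark* $\varepsilon_{tj}$, equal to 1 if the customer would accept the substitute and 0 otherwise. Given $(\theta,p)$, the marks are independent Bernoulli($p$) variables, independent of the demands. At inventory level $y$, the first $\min(y,\xi_t)$ customers are *served* from stock, and the unserved customers with mark 0 are lost. Total sales, including the substitute, are

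$$X_t(y)=\xi_t-\#\{j:\ y<j\le \xi_t,\ \varepsilon_{tj}=0\}. \tag{1}$$

Consequently, for $y\le y'$,

$$X_t(y)=X_t(y')-\#\{j:\ y<j\le\min(y',\xi_t),\ \varepsilon_{tj}=0\}. \tag{2}$$

The stock carried into the next period is $\ell_t(y)=(y-\xi_t)^+$ for a nonperishable product and $\ell_t(y)=0$ for a perishable one. Sales reveal both the number served and the leftover, because $\min(y,\xi_t)=\min(y,X_t(y))$. Orders arrive immediately. Thus a path $\mathbf y=(y_1,\dots,y_N)$ of nonnegative integer inventory levels is *feasible* if $y_{t+1}\ge\ell_t(y_t)$ for all $t<N$.

Let $r$, $c$, $h$, $q$, $m$, and $c_s$ be the unit price, purchase cost, holding cost, shortage penalty, substitute margin, and terminal salvage value, and let $\delta$ be the discount factor. Apart from the constant $cz$, expected discounted profit is the expectation of

$$\Pi(\mathbf y)=\sum_{t=1}^N\delta^{t-1}R_t(y_t\mid\theta,p),$$

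where

$$R_t(y\mid\theta,p)=-(h_t+c)y+(r+h_t)\bar\xi(\theta)-(r+h_t+q-mp)\,E[(\xi_t-y)^+\mid\theta].$$

For a nonperishable product, $h_t=h-\delta c$ for $t<N$ and $h_N=h-\delta c_s$. For a perishable product, $h_t=h$. As in the original model, overstocking is costly: $h_t+c>0$.

A *policy* chooses each $y_t$ as a function of the observations from earlier periods, and it generates a feasible path. For each information case $S$ described below, let

$$G^S(y)=\sup\{E\,\Pi(\mathbf y):\ \mathbf y\text{ is generated by an }S\text{-policy with }y_1=y\}.$$

This is the expected profit from stocking $y$ now and acting optimally afterward, which is the objective function in Chen and Plambeck's optimality equations.

Each $R_t(y\mid\theta,p)$ differs from $-(h_t+c)y$ by at most a constant multiple of $\bar\xi(\theta)$. Hence the expectations are well defined, $G^S$ is finite, and $G^S(y)\to-\infty$ as $y\to\infty$. The Bayesian optimal inventory level $y^S$ maximizes $G^S$ over $y\ge z$. Ties are broken the same way in all cases, either always to the smallest maximizer or always to the largest.

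**2.1.1. Observed Lost-Sales Case.** In case $O2$, the manager observes $\xi_t$ and $X_t(y_t)$ and learns about both parameters. In case $O$, she learns only about $\theta$, so her decisions depend on past demands alone. Because $R_t$ is affine in $p$ and the priors are independent, case $O$ is the problem in which $p$ is fixed at its prior mean. When $p$ is known, the two cases have the same objective function, by Proposition 1(b) below.

**2.1.2. Unobserved Lost-Sales Case.** In case $U$, the manager observes only $X_t(y_t)$.

In each of the three cases, it is convenient to show the manager some marks that are of no value to her.

**Proposition 1.** *The objective function does not change if, at the end of each period,*

(a) *the $U$-manager also sees the marks of the served customers, when $p$ is known;*

(b) *the $O$-manager also sees the marks of all customers, when $p$ is known;*

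(c) *the $O2$-manager also sees the marks of the unserved customers.*

The reason is that the manager could generate such marks herself. The short proof is in the appendix.

### 2.2. Learning About the Demand Parameter Only

We first describe the exchange. It concerns a single realization of demand and involves no probability.

**Proposition 2.** *Let $\mathbf a$ and $\mathbf b$ be feasible paths with $a_1\le b_1$. Let $\tau$ be the first period $t<N$ in which*

$$\ell_t(b_t)\le a_{t+1},$$

*with $\tau=N$ if there is none. Define*

$$\mathbf u=(b_1,\dots,b_\tau,a_{\tau+1},\dots,a_N),\qquad \mathbf w=(a_1,\dots,a_\tau,b_{\tau+1},\dots,b_N).$$

*Then*

(a) *$a_t\le b_t$ for $t\le\tau$, and $\xi_t<b_t$ for $t<\tau$;*

(b) *$\mathbf u$ and $\mathbf w$ are feasible, and $\Pi(\mathbf u)+\Pi(\mathbf w)=\Pi(\mathbf a)+\Pi(\mathbf b)$.*

*Proof.* For $t<\tau$ we have $b_{t+1}\ge\ell_t(b_t)>a_{t+1}\ge0$, which gives (a). Feasibility needs checking only at the switch, when $\tau<N$. There $\ell_\tau(b_\tau)\le a_{\tau+1}$ by definition, and $\ell_\tau(a_\tau)\le\ell_\tau(b_\tau)\le b_{\tau+1}$ by (a). The total profits agree because, in every period, $(u_t,w_t)$ is a permutation of $(a_t,b_t)$. □

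It remains to check that each manager knows enough to follow her new path.

**Theorem 1 (Chen and Plambeck 2008).** *In the model of §2.1, let $p$ be known, and let the product be either perishable or nonperishable. For any common prior on $\theta$ and all $0\le y\le y'$,*

$$G^U(y')-G^U(y)\ \ge\ G^O(y')-G^O(y). \tag{3}$$

*Consequently, $y^U\ge y^O$ for every starting inventory.*

*Proof.* Show the managers the marks in Proposition 1(a) and (b). The $O$-manager then sees the demand and every customer's mark. By (2), the $U$-manager's observation at one level determines what she would have observed at any lower level.

Take any $U$-policy $A$ that starts at $y$ and any $O$-policy $B$ that starts at $y'$. Let $\mathbf a$ and $\mathbf b$ be the paths they generate from the same demands and marks, and form $\tau$, $\mathbf u$, and $\mathbf w$ as in Proposition 2.

*The $O$-manager can follow $\mathbf w$.* Whatever she stocks, she sees enough to run both $A$ and $B$, and so she recognizes $\tau$ at the end of that period.

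*The $U$-manager can follow $\mathbf u$.* Suppose that she enters a period $t\le\tau$ knowing all earlier observations of $A$ and $B$, as is trivially true for $t=1$. She stocks $b_t\ge a_t$, so she can reconstruct $A$'s observation and compute $a_{t+1}$. Comparing it with her leftover $\ell_t(b_t)$ tells her whether $t=\tau$.

- If $t<\tau$, then $\xi_t<b_t$, so every customer was served. She has seen the demand and all its marks, and therefore knows $B$'s observation too.
- If $t=\tau$, she follows $A$ from then on and receives its observations directly.

Since $u_1=y'$ and $w_1=y$, Proposition 2(b) gives

$$E\,\Pi(\mathbf a)+E\,\Pi(\mathbf b)=E\,\Pi(\mathbf u)+E\,\Pi(\mathbf w)\le G^U(y')+G^O(y).$$

Taking the supremum over $A$ and $B$ proves (3).

Finally, suppose that $y^U<y^O$, and put $y=y^U$ and $y'=y^O$ in (3). The left side is at most zero and the right side is at least zero, so both vanish. Both levels are then optimal in both problems, which contradicts the common tie-breaking rule. □

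Taking $y'=y+1$ in (3) gives the marginal inequality $\Delta G^U\ge\Delta G^O$ that Chen and Plambeck establish in their proof. Perishable inventory needs no separate argument, since it is the case in which $\tau$ always equals 1.

**2.2.1. Numerical Example.** Consider a nonperishable product with $N=4$ and first three demands $1,2,6$. Suppose that the two policies generate $\mathbf a=(3,2,2,3)$ and $\mathbf b=(6,5,4,5)$. The leftovers along $\mathbf b$ are $5,3,0$. Hence $\tau=3$, $\mathbf u=(6,5,4,3)$, and $\mathbf w=(3,2,2,5)$.

In Periods 1 and 2, the $U$-manager has too much stock left to return to $\mathbf a$, and she sees demand exactly. In Period 3, let the marks be $(1,0,0,1,1,0)$. She stocks four units, records five sales, and sees the first four marks. She does not learn the demand, but she no longer needs to run $B$. By (2), policy $A$ would have recorded $5-1=4$ sales, and she resumes $A$ with that figure.

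### 2.3. Learning About Both the Demand Parameter and the Substitution Probability

When lost sales are observed and $p$ is unknown, it is the lower inventory level that reveals more. The same exchange applies, with the $O$-manager now taking the higher path.

**Theorem 2 (Chen and Plambeck 2008).** *In the model of §2.1, let lost sales be observed, and let the product be either perishable or nonperishable. For any common independent priors on $\theta$ and $p$ and all $0\le y\le y'$,*

$$G^O(y')-G^O(y)\ \ge\ G^{O2}(y')-G^{O2}(y). \tag{4}$$

*Consequently, $y^{O2}\le y^O$ for every starting inventory.*

*Proof.* Show the $O2$-manager the marks in Proposition 1(c). The $O$-manager uses demands only. Take an $O$-policy $A$ that starts at $y$ and an $O2$-policy $B$ that starts at $y'$, and apply Proposition 2 to their paths $\mathbf a$ and $\mathbf b$. Both managers see demand, so both can always run $A$. Each can therefore tell at the end of period $t$ whether $t=\tau$, provided that she knows $b_t$.

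*The $O$-manager can follow $\mathbf u$.* In each period $t<\tau$ we have $\xi_t<b_t$, so $B$ observes nothing beyond the demand. She can thus compute $b_1,\dots,b_\tau$ in time to use them, and she follows $A$ afterward.

*The $O2$-manager can follow $\mathbf w$.* In each period $t\le\tau$ she stocks $a_t\le b_t$, so her unserved customers include those of $B$. She can thus reconstruct $B$'s observations through period $\tau$, and she follows $B$ afterward.

Hence $E\,\Pi(\mathbf a)+E\,\Pi(\mathbf b)\le G^O(y')+G^{O2}(y)$. Taking suprema gives (4), and the ordering of the optimal levels follows as in Theorem 1. □

## 3. Concluding Remarks

Both comparisons follow from one feature of the model: leftover stock can block a return to the lower path only after a period without a stockout, and such a period is equally informative to both managers.

The exchange uses neither the shape of $R_t$ nor the independence of demands across periods. Inequalities (3) and (4) therefore hold, with the same proofs, when $\theta$ indexes any joint distribution of nonnegative integer demands and the marks remain as in §2.1. The rewards $R_t(y\mid\theta,p)$ may be any functions that are integrable for each $y$ and bounded above, uniformly in $y$, by an integrable variable. This covers seasonal or Markov-modulated demand and nonconcave rewards.

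The argument does rely on zero lead time and on linear purchase costs, which let profit be written as a sum of functions of the individual inventory levels. It also does not apply when $p$ is unknown and lost sales are unobserved, because the manager can then no longer generate the marks of served customers. Chen and Plambeck (2008, §2.3) report that no general ordering holds in that case.

## Appendix

*Proof of Proposition 1.* Extra observations can be ignored, so they cannot lower the objective. For the converse, fix a policy that uses them. Condition on $(\theta,p)$, all demands, the enlarged observations before period $t$, and the original observation in period $t$. Write $X_t=X_t(y_t)$. The extra marks of period $t$ then have the following distributions.

(a) They are $\min(y_t,X_t)$ independent Bernoulli($p$) variables, because by (1) sales do not depend on the marks of served customers.

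(b) They are $\xi_t$ independent Bernoulli($p$) variables.

(c) They are a uniformly random arrangement of $(X_t-y_t)^+$ ones in $(\xi_t-y_t)^+$ positions, whatever the value of $p$.

In each case, the original manager knows this distribution. She can draw marks from it and feed them to the policy in place of the true ones. Period by period, this preserves the joint distribution of parameters, demands, policy inputs, and inventory levels, so it preserves expected profit. Fixing her random numbers in advance gives an ordinary policy with the same first level $y$. Her expected profit is thus an average of values that are each at most $G^S(y)$. □
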